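\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\SAT}{\textup{\textsc{$\forall\exists$ 3-SAT}}}
\newcommand{\NAE}{\textup{\textsc{$\forall\exists$ NAE-3-SAT}}}
\newcommand{\BSAT}{\textup{\textsc{Balanced $\forall\exists$ 3-SAT}}}
\newcommand{\MNAE}{\textup{\textsc{Monotone $\forall\exists$ NAE-3-SAT}}}

\title{Short hardness proofs for quantified variants of \textsc{3-SAT} and \textsc{Not-All-Equal 3-SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
D\"ocker, Dorn, Linz, and Semple proved four $\Pi_2^P$-completeness theorems for quantified formulas with exactly three distinct variables per clause and prescribed numbers of variable appearances. We give short proofs of all four from one construction. In the first part, we treat \SAT{} when (1) universal and existential variables are equal in number, (2) every existential literal appears exactly twice, and (3) every universal literal appears exactly $s$ times, for $s=1$ and for $s=2$. The same proof gives, without computer-found gadgets, D\"ocker's strengthening in which no clause mixes negated and unnegated variables. Dropping (1), we also treat the case in which $s=1$ and every existential variable appears twice with one prescribed sign and once with the other. In the second part, we treat \textsc{$\forall\exists$ Not-All-Equal 3-SAT} for linear formulas without negations that have one appearance of every universal variable, three of every existential variable, and at most one universal variable per clause.
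\end{abstract}

\section{Introduction}

A reduction from \textsc{3-SAT} is often easier to design if each variable appears only a few times, and so it is useful to know how few appearances suffice for hardness. For clauses with three distinct variables, Tovey~\cite{tovey84} showed that the problem is NP-complete with at most four appearances per variable. Berman et al.~\cite{berman03} showed that every literal can be required to appear exactly twice.

One level higher in the polynomial hierarchy, the standard problems are \SAT{} and \textsc{$\forall\exists$ Not-All-Equal 3-SAT} (\NAE). Haviv et al.~\cite[Section 4]{haviv07} proved that the former is $\Pi_2^P$-hard with at most two appearances per universal variable and at most three per existential variable. Peters~\cite[Proposition 1]{peters15} gave a direct proof of a similar statement for clauses with two or three literals. He also remarked that the techniques of~\cite{berman03} give three distinct literals per clause, with each universal literal appearing once and each existential literal twice.

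D\"ocker et al.~\cite[Theorems 3.1, 3.2, 3.4, and 4.1]{ddls} established that the following problems, all defined in the next section, are $\Pi_2^P$-complete:
\begin{enumerate}[label=(\Alph*), noitemsep]
\item \BSAT-$(2,2,2,2)$;
\item \BSAT-$(1,1,2,2)$;
\item \SAT-$(1,1,2,1)$ and \SAT-$(1,1,1,2)$;
\item \MNAE-$(1,3)$ for linear formulas with at most one universal variable per clause.
\end{enumerate}
Their proofs form two separate chains of reductions and use ten enforcers (gadgets) with up to 34 clauses. For (A), every clause that is too short receives an existential variable whose value is fixed by a 25-clause enforcer, and the formula is then balanced with a 12-clause enforcer. Later, D\"ocker~\cite[Theorems 3 and 4]{docker19} showed that (A) and (B) stay $\Pi_2^P$-complete if no clause mixes negated and unnegated variables. His proof starts from (A) and (B) and adds a 42-clause enforcer, parts of which were found by computer search.

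In this paper, we obtain all of these $\Pi_2^P$-completeness results from a cycle of clauses, a 3-clause enforcer, and a 4-clause enforcer. The main saving is that no existential variable has to be turned into a constant. Short clauses are instead filled with new universal variables. Each of these then lacks an appearance of the opposite sign, and we supply all missing appearances at once by adding a negated copy of the formula that shares just these variables with the original. This does not change the answer because a universal quantifier distributes over a conjunction.

Several ingredients come from earlier work. Splitting a variable along a cycle of implications goes back at least to Tovey~\cite{tovey84}, and combining this with complemented clauses follows Berman et al.~\cite{berman03} and~\cite{ddls}. Haviv et al.~\cite[Section 3.3]{haviv07} fill short clauses with universal variables. Our cycle, with length 16 and the same analysis, is part of the last step in the proof of (D) in~\cite{ddls}; here we let its length vary and use it for every theorem. From~\cite{ddls} we also take the ideas of balancing with disjoint yes-instances and, after Schaefer~\cite{schaefer01}, of making a universal variable existential and tying it to a new universal one. D\"ocker~\cite[Section 5]{docker19} builds a small enforcer from two copies of another that share their universal variables. To our knowledge, the use of a negated copy of the whole formula and the two small enforcers are new.

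Section~2 fixes notation and gives the construction common to all proofs. Section~3 deals with (A)--(C), including D\"ocker's strengthening, and Section~4 with (D). We do not revisit the intermediate problem \MNAE-$(1,4)$ of~\cite{ddls}, which is no longer needed, or the variants placed there in P, NP, or co-NP.

\section{Preliminaries}

A \emph{literal} is a variable $v$ or its negation $\overline{v}$, a \emph{clause} is a non-empty disjunction of literals, and a \emph{Boolean formula} is a conjunction of clauses. In intermediate formulas, literals and clauses may be repeated, and appearances are counted with multiplicity. A formula is \emph{monotone} if it has no negations, and \emph{linear} if no two of its clauses have two variables in common. A clause is \emph{unmixed} if its variables are all unnegated or all negated.

The \emph{complement} $\overline{C}$ of a clause $C$ arises by negating each of its literals. For a Boolean formula $\varphi$, let $\overline{\varphi}$ be the conjunction of the complements of its clauses, and put
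\[
\varphi^{\pm}=\varphi\wedge\overline{\varphi}.
\]
A truth assignment, with values in $\{T,F\}$, \emph{nae-satisfies} $\varphi$ if every clause has both a true and a false literal. This is the same as satisfying $\varphi^{\pm}$.

A \emph{quantified Boolean formula} is an expression $\forall U\exists V\,\varphi$, where the disjoint sets $U$ and $V$ of \emph{universal} and \emph{existential} variables together contain all variables of $\varphi$. It is \emph{true} if every truth assignment for $U$ extends to one for $U\cup V$ that satisfies $\varphi$. Two such formulas are \emph{equivalent} if both are true or both are false.

\medskip
\noindent{\bf The polynomial hierarchy.} We need only the class $\Pi_2^P=\text{co-NP}^{\text{NP}}$, with completeness under polynomial-time many-one reductions, and two of its problems.

\medskip
\noindent\SAT{} (resp.\ \NAE)\\
{\bf Input.} A formula $\forall U\exists V\,\varphi$ with at most three literals per clause.\\
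{\bf Question.} Is $\forall U\exists V\,\varphi$ (resp.\ $\forall U\exists V\,\varphi^{\pm}$) true?

\medskip
\noindent Both problems are $\Pi_2^P$-complete, by Stockmeyer~\cite{stockmeyer76} and by Eiter and Gottlob~\cite{eiter95}, respectively. We use no other result without proof.

\medskip
\noindent{\bf Remark.} The second result follows from the first by the textbook reduction. Take one new universal variable $f$. Replace each clause $(\ell_1\vee\ell_2\vee\ell_3)$, whose literals need not be distinct, with $(\ell_1\vee\ell_2\vee c)\wedge(\overline{c}\vee\ell_3\vee f)$, where $c$ is a new existential variable. Some value of $c$ nae-satisfies this pair precisely if $\ell_1,\ell_2,\ell_3,f$ are not all equal. For $f=F$ this is the original condition, and the case $f=T$ is symmetric under negating all truth values.

\medskip
The restricted problems of~\cite{ddls} are as follows.

\medskip
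\noindent\SAT-$(s_1,s_2,t_1,t_2)$\\
{\bf Input.} A formula $\forall U\exists V\,\varphi$ in which every clause consists of three literals on distinct variables. For all $u\in U$ and $v\in V$, the literals $u,\overline{u},v,\overline{v}$ appear exactly $s_1,s_2,t_1,t_2$ times, respectively.\\
{\bf Question.} Is $\forall U\exists V\,\varphi$ true?

\medskip
\noindent The prefix \textsc{Balanced} adds the requirement $|U|=|V|$.

\medskip
\noindent\MNAE-$(s,t)$\\
{\bf Input.} A monotone formula $\forall U\exists V\,\varphi$ in which every clause consists of three distinct variables. Every $u\in U$ appears exactly $s$ times and every $v\in V$ exactly $t$ times.\\
{\bf Question.} Is $\forall U\exists V\,\varphi^{\pm}$ true?

\medskip
\noindent As special cases of \SAT{} or \NAE, all problems considered below lie in $\Pi_2^P$, so only hardness has to be shown.

\medskip
\noindent{\bf Enforcers.} Our first enforcer is the \emph{link}
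\[
L(u,x,z)=(u\vee x\vee z)\wedge(\overline{x}\vee\overline{x}\vee z)\wedge(x\vee\overline{z}\vee\overline{z}).
\]
Each of its last two clauses is nae-satisfied precisely if $x=z$. Hence the link is nae-satisfied precisely if $x=z=\overline{u}$. Each of $x,\overline{x},z,\overline{z}$ appears in it twice.

Call $\forall U\exists V\,\psi$ \emph{even} if, for each $v\in V$, the literals $v$ and $\overline{v}$ have the same number $k(v)$ of appearances, and $k(v)\ge 2$.

\begin{lem}\label{lem:even}
Every instance of \NAE{} can be turned in polynomial time into an even instance $\Psi=\forall U\exists V\,\psi$ of \NAE{} with the same answer such that
\begin{enumerate}[label=\textup{(\roman*)}, noitemsep]
\item every universal variable appears exactly once, and unnegated;
\item every clause has three literals, at most one of them universal;
\item no clause contains a variable together with its negation;
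\item for some integers $m,p\ge0$, there are $p$ universal variables and $6m+8p$ appearances of existential variables.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\forall X\exists Y\,\varphi$ be the given instance. Delete the clauses that violate (iii), repeat literals until every clause has three, write every clause twice, and discard unused variables. None of this changes the answer. Let $m$ be the number of clauses that $\varphi$ now has, and let $p=|X|$. With new variables $u_x$ and $z_x$ for each $x\in X$, set
\[
\psi=\varphi\wedge\overline{\varphi}\wedge\bigwedge_{x\in X}L(u_x,x,z_x).
\]
Let $U=\{u_x:x\in X\}$, and let $V$ consist of all other variables, including those in $X$. An assignment nae-satisfies $\psi$ if and only if it nae-satisfies $\varphi$ and has $x=z_x=\overline{u_x}$ for all $x\in X$. As the values of $U$ range over all possibilities, so do the values that they impose on $X$. Thus the answer is unchanged. The formula $\Psi$ is even because every variable of $\varphi$ appears at least twice in $\varphi$, and because $\varphi\wedge\overline{\varphi}$ and the links contribute equally to both signs of each variable in $V$. Properties (i)--(iv) can be read off from the definition of $\psi$.
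\end{proof}

The second enforcer splits the existential variables of an arbitrary even formula $\forall U\exists V\,\psi$. For each $v\in V$, introduce existential variables $v_1,\ldots,v_{2k(v)}$ and universal variables $w_{v,1},\ldots,w_{v,2k(v)}$, the latter called \emph{guards}. Let $V^*$ be the set of all $v_i$, and let $W$ be the set of all guards. Obtain $\sigma$ from $\psi$ by replacing, for each $v\in V$,
\begin{itemize}[noitemsep]
\item the appearances of the literal $v$, in turn, with $v_1,v_3,\ldots,v_{2k(v)-1}$, and
\item the appearances of the literal $\overline{v}$, in turn, with $v_2,v_4,\ldots,v_{2k(v)}$.
\end{itemize}
So every variable in $V^*$ appears exactly once in $\sigma$, and unnegated. The \emph{ring} of $v$ consists of the clauses
\[
D_{v,i}=(v_i\vee v_{i+1}\vee w_{v,i}),\qquad 1\le i\le 2k(v),
\]
with indices taken modulo $2k(v)$. We use the rings in two forms:
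\[
\rho=\bigwedge_{v,\,i}D_{v,i}
\qquad\text{and}\qquad
\alpha=\bigwedge_{v,\ i\text{ odd}}D_{v,i}\ \wedge\bigwedge_{v,\ i\text{ even}}\overline{D_{v,i}}.
\]
Every guard appears once in each form. The variable $v_i$ lies in $D_{v,i-1}$ and $D_{v,i}$, so it appears twice in $\rho$, and once with each sign in $\alpha$.

\begin{lem}\label{lem:ring}
Let $\forall U\exists V\,\psi$ be even, and let $\gamma$ be $\alpha$ or $\rho^{\pm}$. Then
\begin{enumerate}[label=\textup{(\alph*)}, noitemsep]
\item $\forall U\exists V\,\psi$ is equivalent to $\forall(U\cup W)\exists V^*\,(\sigma\wedge\gamma)$, and
\item $\forall U\exists V\,\psi^{\pm}$ is equivalent to $\forall(U\cup W)\exists V^*\,(\sigma^{\pm}\wedge\gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
Call an assignment for $V^*$ \emph{alternating} if $v_i\ne v_{i+1}$ for all $v$ and $i$. Setting $v=v_1$ gives a bijection between these and the assignments for $V$, under which each $v_i$ has the value of the literal that it replaced. Hence, for any values of $U$, corresponding assignments give $\sigma$ the value of $\psi$, and $\sigma^{\pm}$ the value of $\psi^{\pm}$. We prove (a) and (b) together.

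First, suppose that the left formula is true, and fix any values for $U\cup W$. Choose values for $V$ that, with those of $U$, satisfy the clauses of the left formula. The corresponding alternating assignment satisfies $\sigma$ (resp.\ $\sigma^{\pm}$). It also satisfies every $D_{v,i}$ and every $\overline{D_{v,i}}$, and hence $\gamma$.

Second, suppose that the right formula is true, and fix any values for $U$. Set $w_{v,i}=F$ for odd $i$ and $w_{v,i}=T$ for even $i$, and take a satisfying extension to $V^*$. All clauses of $\alpha$ belong to $\gamma$, and they now say that
\[
\overline{v_1}\Rightarrow v_2\Rightarrow\overline{v_3}\Rightarrow\cdots\Rightarrow v_{2k(v)}\Rightarrow\overline{v_1}
\]
for each $v\in V$. The literals on this cycle have a common value, so the extension is alternating. The corresponding assignment for $V$ satisfies $\psi$ (resp.\ $\psi^{\pm}$).
\end{proof}

\section{Hardness of \SAT-$(s_1,s_2,t_1,t_2)$ with and without balance}

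\subsection{Copies and a balancing enforcer}

Let $S$ be a set of universal variables of a quantified formula $\Theta$. An \emph{$S$-copy} of $\Theta$ arises by replacing each variable outside $S$ with a new variable that has the same quantifier. To \emph{flip} a variable $v$ is to interchange $v$ and $\overline{v}$ throughout a formula. Both operations produce an equivalent formula.

Suppose that every variable common to $\Theta=\forall U\exists V\,\theta$ and $\Theta'=\forall U'\exists V'\,\theta'$ is universal in both. By \emph{adding} $\Theta'$ to $\Theta$ we mean forming
\[
\forall(U\cup U')\,\exists(V\cup V')\,(\theta\wedge\theta').
\]
Once the universal variables are fixed, $\theta$ and $\theta'$ have no variable left in common. So this formula is true if and only if both $\Theta$ and $\Theta'$ are true, which gives the next observation.

\begin{obs}\label{ob:add}
Each of the following turns $\Theta$ into an equivalent formula:
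\begin{enumerate}[label=\textup{(\alph*)}, noitemsep]
\item adding an $S$-copy of $\Theta$ in which any set of variables has been flipped, where $S$ is a set of universal variables;
\item adding a true formula on new variables.
\end{enumerate}
\end{obs}

Our last enforcer is the \emph{grid}
\[
G=\forall a\,\forall b\,\forall c\,\forall d\,\exists y\ (y\vee a\vee b)\wedge(y\vee c\vee d)\wedge(\overline{y}\vee\overline{a}\vee\overline{c})\wedge(\overline{y}\vee\overline{b}\vee\overline{d}).
\]
Its four universal variables appear once with each sign, and its one existential variable appears twice with each sign.

\begin{lem}\label{lem:grid}
The formula $G$ is true.
\end{lem}

\begin{proof}
Consider the matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ of truth values. If both rows contain a $T$, set $y=F$. Otherwise some row consists of $F$'s, so both columns contain an $F$, and we set $y=T$.
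\end{proof}

\subsection{Hardness of \BSAT-$(s,s,2,2)$}

\begin{thm}\label{thm:balanced}
For each $s\in\{1,2\}$, \BSAT-$(s,s,2,2)$ is $\Pi_2^P$-complete, even if all clauses are unmixed and pairwise distinct.
\end{thm}

\begin{proof}
We reduce from \NAE. Let $\Psi=\forall U\exists V\,\psi$, $m$, and $p$ be as in Lemma~\ref{lem:even}, and split $\Psi$ as in Section~2. Then $|U|=p$ and $|V^*|=|W|=6m+8p$.
\begin{enumerate}
\item Let $\Theta_1=\forall(U\cup W)\exists V^*\,(\sigma\wedge\overline{\sigma}\wedge\alpha)$. Every existential variable appears twice with each sign, every variable in $U$ appears once with each sign, and every guard appears once.
\item Obtain $\Theta_2$ by adding to $\Theta_1$ a $W$-copy of $\Theta_1$ in which all variables have been flipped. The guards now also appear once with each sign, so the numbers of appearances are $(1,1,2,2)$.
\item Obtain $\Theta_3$ by adding $2m+2p$ grids, each on new variables. This is the output for $s=1$.
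\item Obtain $\Theta_4$ by adding $7m+9p$ more grids, each on new variables.
\item Obtain $\Theta_5$ by adding to $\Theta_4$ an $S$-copy of $\Theta_4$, where $S$ is the set of all its universal variables. The numbers of appearances become $(2,2,2,2)$. This is the output for $s=2$.
\end{enumerate}
By Lemma~\ref{lem:ring}(b), $\Theta_1$ is true if and only if $\Psi$ is a yes-instance of \NAE. By Observation~\ref{ob:add} and Lemma~\ref{lem:grid}, all five formulas are equivalent. The following count shows that $\Theta_3$ and $\Theta_5$ are balanced.
\[
\begin{array}{c|c|c}
 & \text{universal variables} & \text{existential variables}\\ \hline
\Theta_1 & 6m+9p & 6m+8p\\
\Theta_2 & 6m+10p & 12m+16p\\
\Theta_3 & 14m+18p & 14m+18p\\
\Theta_4 & 42m+54p & 21m+27p\\
\Theta_5 & 42m+54p & 42m+54p
\end{array}
\]

By Lemma~\ref{lem:even}(i), every variable of $\sigma$ appears in $\sigma$ once and unnegated. Hence the clauses of $\Theta_1$, like those of $G$, are unmixed, are pairwise distinct, and have three distinct variables each. Every clause has an existential variable, so copying never repeats a clause, and Steps 2--5 preserve all three properties. The reduction takes polynomial time.
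\end{proof}

\subsection{Hardness of \SAT-$(1,1,t_1,t_2)$}

\begin{thm}\label{thm:three}
Both \SAT-$(1,1,2,1)$ and \SAT-$(1,1,1,2)$ are $\Pi_2^P$-complete.
\end{thm}

\begin{proof}
We reduce from \BSAT-$(1,1,2,2)$, which is hard by Theorem~\ref{thm:balanced}. An instance $\forall U\exists V\,\psi$ of this problem is even, and so, by Lemma~\ref{lem:ring}(a), it is equivalent to
\[
\Theta=\forall(U\cup W)\exists V^*\,(\sigma\wedge\alpha).
\]
Every clause of $\Theta$ has three distinct variables. Every existential variable appears twice unnegated and once negated, every variable in $U$ appears once with each sign, and every guard appears once. Add a $W$-copy of $\Theta$ in which only the guards have been flipped. By Observation~\ref{ob:add}, the result is an equivalent instance of \SAT-$(1,1,2,1)$. Flipping all of its existential variables gives an equivalent instance of \SAT-$(1,1,1,2)$. Both are constructed in polynomial time.
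\end{proof}

\section{Hardness of \MNAE-$(1,3)$}

For the not-all-equal problem, the construction of Section~2 is already the whole reduction.

\begin{thm}\label{thm:nae}
\MNAE-$(1,3)$ is $\Pi_2^P$-complete, even for linear formulas with at most one universal variable per clause.
\end{thm}

\begin{proof}
We reduce from \NAE. Let $\Psi=\forall U\exists V\,\psi$ be as in Lemma~\ref{lem:even}, and construct in polynomial time
\[
\Theta=\forall(U\cup W)\exists V^*\,(\sigma\wedge\rho).
\]
The formulas $(\sigma\wedge\rho)^{\pm}$ and $\sigma^{\pm}\wedge\rho^{\pm}$ have the same clauses. So, by Lemma~\ref{lem:ring}(b), $\Theta$ and $\Psi$ have the same answer as instances of \NAE.

By Lemma~\ref{lem:even}(i) and (ii) and the definition of the rings, $\Theta$ is monotone, every universal variable appears once, and every clause has three distinct variables, at most one of them universal. Every existential variable appears once in $\sigma$ and twice in $\rho$.

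It remains to check linearity. Two clauses of $\sigma$ have no variable in common. Two clauses of $\rho$ have at most one in common, because every ring has length at least four. Finally, if a clause of $\sigma$ shared two variables with some $D_{v,i}$, these would be $v_i$ and $v_{i+1}$. One of them replaced $v$ and the other replaced $\overline{v}$, so a clause of $\psi$ would contain both literals, contrary to Lemma~\ref{lem:even}(iii).
\end{proof}

\end{document}
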